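\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathcal{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Acl}{A_{\mathrm{cl}}}

\title{A Short Proof of Optimal Dynamic Regret in LQR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
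\citet{bw22lqr} proved that proper online linear regression on a convex set, and hence nonstochastic LQR control, admits dynamic regret $\tilde O(\max\{n^{1/3}\TV^{2/3},1\})$ against every comparator sequence of total variation $\TV$. We give a short, deterministic and self-contained proof. The textbook analysis of the Online Newton Step (ONS) telescopes a quadratic potential and discards its last value. We keep that value. While the potential is small, it is insensitive to the motion of the comparator. Once it is large, it pays for passing to a fresh expert. It follows that Follow-the-Leading-History with ONS experts attains the optimal rate on any compact convex set, with no enlarged domain, surrogate loss or auxiliary comparator. The argument also covers the algorithm of Baby and Wang with its original tuning.
\end{abstract}

\section{Introduction}
We revisit the linear quadratic regulator (LQR) with adversarial noise. In rounds $t\in[n]:=\{1,\dots,n\}$, an agent sees a state $x_t\in\R^{d_x}$, applies a control $u_t\in\R^{d_u}$, and pays $\ell(x_t,u_t):=x_t^TR_xx_t+u_t^TR_uu_t$. Starting from $x_1=0$, the system moves by
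\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|w_t\|_2\le 1 .
\]
The agent knows $A$, $B$ and $R_x,R_u\succeq0$, while an adversary picks the disturbances $w_t$. We put $w_t=0$ for $t\notin[n]$. The benchmark is the following class of policies \citep{agarwal19,fs20}.

\begin{definition}[Disturbance action policies]\label{def:dap}
Fix $m\ge1$, $R>0$ and $\gamma\in(0,1)$. Let $\cM$ consist of the tuples $M=(M^{[i]})_{i=1}^m$ of $d_u\times d_x$ matrices with $\|M^{[i]}\|_{\op}\le R\gamma^{i-1}$. At time $t$, the policy $M$ applies the control
\[
u_t=-K_\infty x_t-q_t(M),\qquad q_t(M):=\sum_{i=1}^mM^{[i]}w_{t-i},
\]
where $K_\infty$ is defined in Section~\ref{sec:prelims}.
\end{definition}

Let $(x_t^{M_{1:n}},u_t^{M_{1:n}})$ be the trajectory produced, under the same disturbances, by using $M_t\in\cM$ at each time $t$. The agent's \emph{dynamic regret} against this sequence is
\[
\sum_{t=1}^n \bigl(\ell(x_t,u_t)-\ell(x_t^{M_{1:n}},u_t^{M_{1:n}})\bigr).
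\]
\citet{bw22lqr} bounded it by $\tilde O(n^{1/3}\TV(M_{1:n})^{2/3}\vee1)$ for all sequences at once, and showed that this rate is optimal. Here $\TV(M_{1:n}):=\sum_{t\ge2}\sum_i\|M_t^{[i]}-M_{t-1}^{[i]}\|_1$ and $a\vee b:=\max\{a,b\}$.

\textbf{The role of proper learning.} The agent's own policies must lie in $\cM$. The main theorem of \citet[Theorem 5]{bw22lqr} is therefore about \emph{proper} online linear regression, in which predictions are confined to a given convex set. Their algorithm, ProDR.control, runs Follow-the-Leading-History (FLH) with Online Newton Step (ONS) experts on a box around that set. Their proof then appeals to a long analysis of the KKT conditions of an offline problem on the box \citep{bw21,bw22}. The simplest later proofs that we know \citep{wang26switch,wang26interval} avoid the KKT conditions. They still pass to a larger domain, design surrogate losses there, and replace the comparator by an auxiliary one.

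Our contributions are as follows.
\begin{itemize}
\item We show that none of these steps is needed. FLH-ONS, run on the given set with the given losses, has the optimal dynamic regret on every time interval (Theorem~\ref{thm:main}(a)). The complete proof is Appendix~\ref{app:core}. It includes the analyses of FLH and ONS and quotes no regret bound.
\item We obtain the theorem for ProDR.control itself, with its original parameters, by checking that its losses meet the hypotheses of the same argument (Theorem~\ref{thm:main}(b)).
\item We deduce the LQR guarantee and its strongly adaptive form, again with full proofs (Corollary~\ref{cor:lqr}).
\end{itemize}

\textbf{Notes on novelty.} The rate is known, and the algorithm is that of \citet{hs07} and \citet{hak07}. Our contribution is the proof. Beyond the textbook inequalities, it consists of one short induction (Lemma~\ref{lem:key}) and a division of time into blocks of equal length. Two ideas in that induction also appear in \citet{li26}: comparator motion is measured through the square root of a potential, and negative regret pays for restarts. They use these ideas for a purpose-built learner, with Gaussian comparators, covariance floors and a grid of scales. We show that both come from clipping the ordinary ONS potential, with no change to the algorithm. To our knowledge, the optimal rate for unmodified FLH-ONS on a general convex set had not been proved.

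Section~\ref{sec:prelims} recalls how control reduces to regression, and Section~\ref{sec:lit} compares the known proofs. Sections~\ref{sec:linr} and~\ref{sec:lqr} state the results for regression and for LQR, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:prodr} describes ProDR.control, and Appendix~\ref{app:proof} contains the proofs.

\section{Preliminaries}\label{sec:prelims}
Write $\|x\|_H^2:=x^THx$. Let $P_\infty\succeq0$ be the stabilizing solution of the Riccati equation, so that
\begin{equation}\label{eq:dare}
\Sigma_\infty:=R_u+B^TP_\infty B\succ0,\qquad K_\infty:=\Sigma_\infty^{-1}B^TP_\infty A,\qquad P_\infty=R_x+A^TP_\infty A-K_\infty^T\Sigma_\infty K_\infty,
\end{equation}
and $\Acl:=A-BK_\infty$ satisfies $\|\Acl^k\|_{\op}\le c_0\theta^k$ for all $k\ge0$, with some $c_0\ge1$ and $\theta\in(0,1)$. As in \citet{fs20} and \citet{bw22lqr}, we work with systems that have such a solution. These include every stabilizable system with $R_x,R_u\succ0$. In statements about control, $n\ge2$, and the constants in $O(\cdot)$ depend only on $R,\gamma,c_0,\theta$ and the operator norms of $B,P_\infty,\Sigma_\infty,\Sigma_\infty^{-1}$.

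The next reduction is due to \citet{fs20}. We prove the form that we need in Appendix~\ref{app:control}.

\begin{proposition}\label{prop:lqr}
Let $\tau:=\lceil\log n/\log(1/\theta)\rceil$ and
\[
f_t(M):=\|q_t(M)-\bar q_t\|_{\Sigma_\infty}^2,\qquad \bar q_t:=\Sigma_\infty^{-1}B^T\sum_{i=0}^{\tau-1}(\Acl^T)^iP_\infty w_{t+i}.
\]
For any sequences $M_{1:n},M'_{1:n}$ in $\cM$ and any interval $I\subseteq[n]$,
\[
\sum_{t\in I}\bigl(\ell(x_t^{M'_{1:n}},u_t^{M'_{1:n}})-\ell(x_t^{M_{1:n}},u_t^{M_{1:n}})\bigr)\le\sum_{t\in I}\bigl(f_t(M'_t)-f_t(M_t)\bigr)+O(1).
\]
\end{proposition}

Each $f_t$ is a least squares loss in $M$. The agent recovers the disturbances from the states, so it knows $f_t$ before acting in round $t+\tau$.

\section{Related work}\label{sec:lit}
\textbf{Online control.} \citet{agarwal19} introduced regret against disturbance action policies, and \citet{fs20} obtained polylogarithmic static regret for LQR. For general convex costs, \citet{zhao22} proved dynamic regret $\tilde O(\sqrt{n(1+V)})$, where $V$ is the Euclidean path length of the comparator. The faster rate for quadratic costs is due to \citet{bw22lqr}.

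\textbf{Proofs through interval or switching regret.} \citet{bw21,bw22} established the $n^{1/3}$ rate for exp-concave losses, first for improper learners and then for proper learners on boxes. \citet{wang26switch} and \citet{wang26interval} reach $\tilde O(d+d^{2/3}n^{1/3}V^{2/3})$ on any compact convex subset of $\R^d$. Both run a learner on a larger ball, project its output, and feed it surrogate losses built from corrected gradients, in the manner of \citet{co18}. The first paper then replaces the comparator by an unbiased random sequence with few switches and invokes a switching regret theorem. The second invokes an interval regret theorem on the larger ball.

These reductions have the merit of accepting any base learner, but some extra step is then unavoidable. \citet[Theorem 1]{wang26interval} exhibit quadratic losses and decisions with regret at most $1$ on every interval whose dynamic regret is $\Omega(n^{2/5}V^{3/5})$. Our proof escapes this obstacle because it retains a negative term that an interval regret bound omits.

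\textbf{Proofs through Gaussian comparators.} \citet{zhang25} use mixability and fixed share over distributions, and \citet{zhang26} give a tractable version for general domains. \citet{li26} obtain the optimal dimension factor $d^{1/3}$ with polylogarithmically many experts, which is stronger than our result in both respects. Their argument is the closest to ours in mechanism. It smooths the comparator, tracks the square root of a KL divergence, and restarts when a prefix has sufficiently negative regret. Our proof needs no smoothing and no search over scales.

\textbf{Older ingredients.} Telescoping a quadratic potential against a moving comparator goes back to \citet{zinkevich03}. \citet{yl20} did so for a discounted ONS and obtained a rate of order $\sqrt{nV}$. Restart schemes in which finished epochs have nonpositive regret occur, for example, in \citet{luo18}.

\section{Non-stationary mini-batch linear regression}\label{sec:linr}
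In this section and in the proofs of its results, $u_t$ denotes a comparator and not a control.

\subsection{Linear regression framework}
Let $\cD\subset\R^d$ be nonempty, compact and convex. In round $t$ the learner sees $A_t\in\R^{p\times d}$, chooses $z_t\in\cD$, and then receives the loss $f_t(z):=\|A_tz-b_t\|_2^2$. Nothing is assumed about the rank of $A_t$. The assumptions of \citet{bw22lqr} are the following.

\textbf{Assumption 1.} Every row of $A_t$ has $\ell_1$ norm at most $\alpha$, and $\|b_t\|_1\le\sigma$.

\textbf{Assumption 2.} Every $z\in\cD$ has $\|z\|_1\le\chi$ and $\|z\|_\infty\le\tilde R$.

They provide positive numbers $\mu,\rho,D$ such that
\begin{equation}\label{eq:bounds}
\|A_t\|_{\op}\le\mu,\qquad \|A_tz-b_t\|_2\le\rho,\qquad \|z-z'\|_2\le D\qquad(z,z'\in\cD,\ t\in[n]),
\end{equation}
namely $\mu=\sqrt p\,\alpha$, $\rho=\sqrt p\,\alpha\tilde R+\sigma$ and $D=2\chi$. For comparators $u_1,\dots,u_n\in\cD$ and an interval $[a,b]\subseteq[n]$, put
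\[
V_{[a,b]}:=\sum_{t=a+1}^b\|u_t-u_{t-1}\|_2\ \le\ \TV(u_{1:n}):=\sum_{t=2}^n\|u_t-u_{t-1}\|_1 .
\]

\subsection{The Algorithm}
Fig.~\ref{fig:algo} shows FLH \citep{hs07} with ONS experts \citep{hak07}, written for a general convex set $\cX$ and losses $h_t$. The weights sum to one and every expert stays in $\cX$, so the algorithm is proper. It uses no information about the comparator.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{14cm}
FLH-ONS: inputs are a compact convex set $\cX\subset\R^d$ and parameters $\eta,\beta,\epsilon>0$. In round $t$:
\begin{enumerate}
\item Start expert $t$ at any point $z_t^t\in\cX$, with matrix $H_t^t=\epsilon I_d$ and weight $v_t^t=1/t$.
\item Play $z_t=\sum_{s\le t}v_t^sz_t^s$ and receive the loss $h_t$.
\item For each expert $s\le t$, let $g=\nabla h_t(z_t^s)$ and set
\begin{gather*}
H_{t+1}^s=H_t^s+gg^T,\qquad z_{t+1}^s=\argmin_{z\in\cX}\bigl\|z_t^s-\beta^{-1}(H_{t+1}^s)^{-1}g-z\bigr\|_{H_{t+1}^s},\\
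v_{t+1}^s=\frac{t}{t+1}\cdot\frac{v_t^s\,e^{-\eta h_t(z_t^s)}}{\sum_{j\le t}v_t^j\,e^{-\eta h_t(z_t^j)}}.
\end{gather*}
\end{enumerate}
\end{minipage}}
\caption{Follow-the-Leading-History with Online Newton Step experts.}
\label{fig:algo}
\end{figure}

Round $t$ takes $t$ rank-one updates and $t$ projections onto $\cX$. ProDR.control maintains the same number of experts, although it projects them onto a box, which can be cheaper than projecting onto $\cD$.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Let $u_1,\dots,u_n\in\cD$ be arbitrary.
\begin{enumerate}
\item[(a)] Assume \eqref{eq:bounds}. Run FLH-ONS on $\cD$ with the losses $f_t$ and the parameters $\eta=\beta=1/(2\rho^2)$ and $\epsilon=4\mu^2\rho^2$. Then, on every interval $I\subseteq[n]$,
\[
\sum_{t\in I}\bigl(f_t(z_t)-f_t(u_t)\bigr)\le K+4(\mu K)^{2/3}|I|^{1/3}V_I^{2/3},\qquad K=(d+2)\rho^2\log(n+1)+\mu^2D^2 .
\]
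\item[(b)] Under Assumptions 1 and 2, the predictions $z_t$ of ProDR.control, tuned as in \citet[Theorem 5]{bw22lqr} (see Appendix~\ref{app:prodr}), satisfy
\[
\sum_{t=1}^n\bigl(f_t(z_t)-f_t(u_t)\bigr)\le\tilde O\bigl(d^2+d\,n^{1/3}V_{[1,n]}^{2/3}\bigr).
\]
\end{enumerate}
In particular, under Assumptions 1 and 2, both algorithms have dynamic regret $\tilde O\bigl(d^3(n^{1/3}\TV(u_{1:n})^{2/3}\vee1)\bigr)$.
\end{theorem}

\begin{remark}
Here $\tilde O$ hides logarithms and the boundedness constants, including $G$ and $L$ of Appendix~\ref{app:prodr}. The last sentence is the theorem of \citet{bw22lqr}, with $d^3$ multiplying both terms of the maximum as it does in their proof. Taking a constant comparator in (a) gives static regret $O(d\log(n+1))$ on every interval, so the algorithm is also strongly adaptive.
\end{remark}

\begin{proof}[\textbf{Proof sketch for Theorem~\ref{thm:main}} (full proof in Appendices~\ref{app:core} and~\ref{app:b})]
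Comparing the learner with the expert born at time $a$ has a fixed price $K$. The remaining cost comes from the motion of the comparator inside that expert's potential $\Phi_t(u)=\frac\beta2\|z_t^a-u\|^2_{H_t^a}$. On an interval $I$, this potential can have slope of order $|I|$. Below the level $K$, however, its slope is only of order $\sqrt{K|I|}$. We therefore follow the expert until $\Phi_t(u_t)$ reaches $K$. At that moment the last term of the telescoping sum refunds the price $K$, and we move on to the newest expert. Only the final expert goes unrefunded, so the regret on $I$ is at most $K+O(\sqrt{K|I|}\,V_I)$. Summing over blocks of length $W$ gives $K+Kn/W+O(\sqrt{KW}\,V_{[1,n]})$, and we optimize $W$.
\end{proof}

The argument uses only three properties of the losses, for all $t\in[n]$ and $z,u\in\cX$.

\textbf{Assumption A1.} $\|z-u\|_2\le D$ and $\|\nabla h_t(z)\|_2\le\Gamma$.

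\textbf{Assumption A2.} $h_t(z)-h_t(u)\le\nabla h_t(z)^T(z-u)-\frac\beta2\bigl(\nabla h_t(z)^T(z-u)\bigr)^2$.

\textbf{Assumption A3.} $e^{-\eta(h_t(z)-h_t(z_t))}\le1-\eta\nabla h_t(z_t)^T(z-z_t)$, where $z_t$ is the point played by FLH-ONS.

Assumption A3 is the tangent inequality for $e^{-\eta h_t}$ at $z_t$, so it holds whenever that function is concave.

\begin{proposition}\label{prop:gen}
Under A1--A3, define
\[
K_0:=\frac{\log(n+1)}{\eta}+\frac d{2\beta}\log\Bigl(1+\frac{n\Gamma^2}{\epsilon}\Bigr),\qquad K:=K_0+\frac{\beta\epsilon D^2}2,\qquad \kappa:=2\beta(\epsilon+\Gamma^2).
\]
For all $u_1,\dots,u_n\in\cX$ and every interval $I\subseteq[n]$, FLH-ONS satisfies
\[
\Reg_I:=\sum_{t\in I}\bigl(h_t(z_t)-h_t(u_t)\bigr)\le K+2\bigl(\kappa K^2|I|V_I^2\bigr)^{1/3}.
\]
\end{proposition}

The bound holds for every realized loss sequence, so $h_t$ may depend on $z_1,\dots,z_t$.

\subsection{Linear regression with delayed feedback}
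Suppose that $f_t$ arrives only at the end of round $t+\tau-1$. Following \citet{joulani13}, as Baby and Wang do, we run $\tau$ copies of the learner and let copy $j$ handle the rounds $t\equiv j\pmod\tau$. Each copy then receives its last loss before it acts again.

\begin{theorem}\label{thm:delay}
Assume \eqref{eq:bounds}, and use $\tau$ copies of the algorithm in Theorem~\ref{thm:main}(a). For all $u_1,\dots,u_n\in\cD$ and every interval $I\subseteq[n]$,
\[
\sum_{t\in I}\bigl(f_t(z_t)-f_t(u_t)\bigr)\le\tau K+4(\tau\mu K)^{2/3}|I|^{1/3}V_I^{2/3}.
\]
\end{theorem}

\section{Instantiation for the LQR problem}\label{sec:lqr}
Identify $M\in\cM$ with the vector of its $d:=md_ud_x$ entries. Then $\cM$ is a compact convex subset of $\R^d$, and $V_I$ denotes the Euclidean path length of $M_{1:n}$ on $I$.

\begin{corollary}\label{cor:lqr}
Apply the algorithm of Theorem~\ref{thm:delay} on $\cM$, with the losses and the delay of Proposition~\ref{prop:lqr}, and use its prediction as the policy in each round. For every sequence $M_{1:n}$ in $\cM$ and every interval $I\subseteq[n]$,
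\[
\sum_{t\in I}\bigl(\ell(x_t,u_t)-\ell(x_t^{M_{1:n}},u_t^{M_{1:n}})\bigr)\le O\Bigl(d\log^2n+m^{1/3}d^{2/3}|I|^{1/3}V_I^{2/3}\log^{4/3}n\Bigr).
\]
\end{corollary}

\begin{remark}
We have $V_{[1,n]}\le\sqrt{d_x}\,\TV(M_{1:n})$, whether the matrix norm $\|\cdot\|_1$ is read as entrywise or as induced. The choice $I=[n]$ thus gives the dynamic regret bound of \citet[Corollary 10]{bw22lqr}, and a constant sequence gives their interval bound. Their matching lower bound is a separate theorem, which we neither use nor reprove.
\end{remark}

\section{Conclusion}\label{sec:concl}
The optimal dynamic regret for proper regression, and with it the LQR bound, follows from the classical analysis of FLH-ONS once the last value of the potential is kept. The shape of the decision set matters only through its diameter and the projection inequality. We have not determined whether unmodified FLH-ONS also attains the dimension factor $d^{1/3}$ of \citet{li26}.

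\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2019)]{agarwal19}
N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh. Online control with adversarial disturbances. In \emph{ICML}, 2019.

\bibitem[Baby and Wang(2021)]{bw21}
D.~Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. In \emph{COLT}, 2021.

\bibitem[Baby and Wang(2022a)]{bw22}
D.~Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In \emph{AISTATS}, 2022a.

\bibitem[Baby and Wang(2022b)]{bw22lqr}
D.~Baby and Y.-X. Wang. Optimal dynamic regret in LQR control. arXiv preprint, June 2022b.

\bibitem[Cutkosky and Orabona(2018)]{co18}
A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem[Foster and Simchowitz(2020)]{fs20}
D.~J. Foster and M.~Simchowitz. Logarithmic regret for adversarial online control. In \emph{ICML}, 2020.

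\bibitem[Hazan et~al.(2007)]{hak07}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Hazan and Seshadhri(2007)]{hs07}
E.~Hazan and C.~Seshadhri. Adaptive algorithms for online decision problems. \emph{Electronic Colloquium on Computational Complexity}, TR07-088, 2007.

\bibitem[Joulani et~al.(2013)]{joulani13}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. In \emph{ICML}, 2013.

\bibitem[Li et~al.(2026)]{li26}
Y.~Li, W.~Wu, H.~Zhang, Q.~Wang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

\bibitem[Luo et~al.(2018)]{luo18}
H.~Luo, C.-Y. Wei, and K.~Zheng. Efficient online portfolio with logarithmic regret. In \emph{NeurIPS}, 2018.

\bibitem[Wang et~al.(2026a)]{wang26switch}
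Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026a.

\bibitem[Wang et~al.(2026b)]{wang26interval}
Y.-H. Wang, P.~Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026b.

\bibitem[Yuan and Lamperski(2020)]{yl20}
J.~Yuan and A.~Lamperski. Trading-off static and dynamic regret in online least-squares and beyond. In \emph{AAAI}, 2020.

\bibitem[Zhang et~al.(2025)]{zhang25}
Y.-J. Zhang, P.~Zhao, and M.~Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. In \emph{ICML}, 2025.

\bibitem[Zhang et~al.(2026)]{zhang26}
Y.-J. Zhang, Y.-X. Wang, P.~Zhao, and K.~Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.

\bibitem[Zhao et~al.(2022)]{zhao22}
P.~Zhao, Y.-X. Wang, and Z.-H. Zhou. Non-stationary online learning with memory and non-stochastic control. In \emph{AISTATS}, 2022.

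\bibitem[Zinkevich(2003)]{zinkevich03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Brief overview of ProDR.control}\label{app:prodr}
This appendix is needed only for Theorem~\ref{thm:main}(b). Let $\cD_\infty:=[-\tilde R,\tilde R]^d\supseteq\cD$. Choose $G,L>0$ such that
\begin{equation}\label{eq:GL}
2\|A_ty-b_t\|_1\le G\quad(y\in\cD_\infty,\ t\in[n]),\qquad L\ge\tfrac32G^2 .
\end{equation}
The hypotheses of \citet[Theorem 5]{bw22lqr} imply \eqref{eq:GL}, since their condition on $G$ is equivalent to ours and their condition on $L$ forces $L\ge2G^2$. The value $G=2p\alpha\tilde R+2\sigma$ is always admissible. Their suggested pair $G=2p\chi+2\sigma$, $L=6(p\chi+\sigma)^2$ satisfies \eqref{eq:GL} under the normalization $\alpha\tilde R\le\chi$. Set
\[
\bar\gamma:=2G\alpha\tilde R\sqrt{d/(8L)}+\sqrt{2L},\qquad \zeta:=\min\Bigl\{\frac1{16G\alpha\tilde R\sqrt d},\frac1{4\bar\gamma^2}\Bigr\}.
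\]
ProDR.control runs FLH-ONS on $\cD_\infty$ with $\eta=1/(2\bar\gamma^2)$ and $\beta=\epsilon=\zeta$. (Its ONS routine takes the single parameter $\zeta$, which we read as fixing both the step parameter and the initial matrix.) In round $t$ it does the following.
\begin{enumerate}
\item Obtain the point $y_t\in\cD_\infty$ from FLH-ONS, and play $z_t\in\argmin_{z\in\cD}\|A_t(z-y_t)\|_\infty$.
\item Let $S_t(y):=\min_{z\in\cD}\|A_t(z-y)\|_\infty$, which is convex on $\R^d$ as a partial minimum of a jointly convex function. Take any $s_t\in\partial S_t(y_t)$ and put $g_t:=\nabla f_t(y_t)+Gs_t$.
\item Give FLH-ONS the loss
\[
h_t(y):=\Bigl(\sqrt{2L}+\frac{\xi}{\sqrt{8L}}\Bigr)^2=2L+\xi+\frac{\xi^2}{8L},\qquad\text{where }\xi:=g_t^T(y-y_t).
\]
\end{enumerate}

\section{Omitted Proofs}\label{app:proof}

\subsection{The main argument}\label{app:core}
Assume A1--A3. Fix a starting time $a$. For $t\ge a$, write $H_t:=H_t^a$ and
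\[
\Phi_t(u):=\frac\beta2\|z_t^a-u\|_{H_t}^2 .
\]
The first lemma is the usual analysis of FLH \citep{hs07} and ONS \citep{hak07}, stopped before the potentials are telescoped.

\begin{lemma}\label{lem:std}
For $a\le b\le n$, we have $\Reg_{[a,b]}\le K_0+\sum_{t=a}^b\bigl(\Phi_t(u_t)-\Phi_{t+1}(u_t)\bigr)$.
\end{lemma}
\begin{proof}
Averaging A3 over the points $z_t^j$ with weights $v_t^j$ gives $\sum_jv_t^je^{-\eta h_t(z_t^j)}\le e^{-\eta h_t(z_t)}$. By the weight update,
\begin{equation}\label{eq:flh}
h_t(z_t)-h_t(z_t^a)\le\frac1\eta\log\frac{(t+1)v_{t+1}^a}{t\,v_t^a}.
\end{equation}
Let $g=\nabla h_t(z_t^a)$ and $\delta=z_t^a-u_t$. Projection onto $\cX$ does not increase the distance to $u_t\in\cX$, so
\[
\Phi_{t+1}(u_t)\le\frac\beta2\bigl\|\delta-\beta^{-1}H_{t+1}^{-1}g\bigr\|_{H_{t+1}}^2=\Phi_t(u_t)+\frac\beta2(g^T\delta)^2-g^T\delta+\frac{g^TH_{t+1}^{-1}g}{2\beta}.
\]
Also $g^TH_{t+1}^{-1}g=1-\det H_t/\det H_{t+1}\le\log(\det H_{t+1}/\det H_t)$. With A2, this yields
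\begin{equation}\label{eq:ons}
h_t(z_t^a)-h_t(u_t)\le\Phi_t(u_t)-\Phi_{t+1}(u_t)+\frac1{2\beta}\log\frac{\det H_{t+1}}{\det H_t}.
\end{equation}
Sum \eqref{eq:flh} and \eqref{eq:ons} over $t\in[a,b]$. The logarithms add up to at most $K_0$, because $av_a^a=1$, $v_{b+1}^a\le1$, $H_a=\epsilon I_d$ and $H_{b+1}\preceq(\epsilon+n\Gamma^2)I_d$.
\end{proof}

The second lemma handles the moving comparator by clipping the potential at the level $K$.

\begin{lemma}\label{lem:key}
For every interval $[a,b]\subseteq[n]$, we have $\Reg_{[a,b]}\le K+\sqrt{\kappa K(b-a)}\;V_{[a,b]}$.
\end{lemma}
\begin{proof}
We use induction on $b-a$. Let $\Lambda:=\sqrt{\kappa K(b-a)}$ and $\Psi_t:=\min\{\Phi_t,K\}$. For $a<t\le b$ we have $H_t\preceq(\epsilon+\Gamma^2)(b-a)I_d$, so $\sqrt{\Phi_t}$ is $\frac12\sqrt{\kappa(b-a)}$-Lipschitz in the Euclidean norm. The map $r\mapsto\min\{r^2,K\}$ is $2\sqrt K$-Lipschitz. Hence $\Psi_t$ is $\Lambda$-Lipschitz.

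Let $c$ be the first time in $(a,b]$ with $\Phi_c(u_c)\ge K$, and let $c=b+1$ if there is none. Since $\Phi_a(u_a)\le\beta\epsilon D^2/2=K-K_0$, we have $\Phi_t(u_t)=\Psi_t(u_t)$ for all $a\le t<c$. Moreover $\Phi_{t+1}\ge\Psi_{t+1}$ everywhere. Lemma~\ref{lem:std} therefore gives
\begin{align*}
\Reg_{[a,c-1]}&\le K_0+\Psi_a(u_a)+\sum_{t=a+1}^{c-1}\bigl(\Psi_t(u_t)-\Psi_t(u_{t-1})\bigr)-\Psi_c(u_{c-1})\\
&\le K+\Lambda V_{[a,c-1]}-\Psi_c(u_{c-1}).
\end{align*}
If $c=b+1$, which includes the base case $a=b$, we are done because $\Psi_c\ge0$. Otherwise $\Psi_c(u_c)=K$, so $\Psi_c(u_{c-1})\ge K-\Lambda\|u_c-u_{c-1}\|_2$. The two terms $K$ cancel, leaving
\[
\Reg_{[a,c-1]}\le\Lambda V_{[a,c]} .
\]
The induction hypothesis gives $\Reg_{[c,b]}\le K+\Lambda V_{[c,b]}$. Add the two bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gen}}]
If $V_I=0$, apply Lemma~\ref{lem:key}. Otherwise take a real $W>0$ and cut $I$ into consecutive blocks of $\lceil W\rceil$ rounds, the last possibly shorter. There are at most $1+|I|/W$ blocks, and each block $[a,b]$ has $b-a\le W$. Summing Lemma~\ref{lem:key} over the blocks gives
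\[
\Reg_I\le K+\frac{K|I|}W+\sqrt{\kappa KW}\,V_I .
\]
For $W=\bigl(K|I|^2/(\kappa V_I^2)\bigr)^{1/3}$, each of the last two terms equals $(\kappa K^2|I|V_I^2)^{1/3}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(a)}]
We have $\nabla f_t(z)=2A_t^T(A_tz-b_t)$, so A1 holds on $\cD$ with $\Gamma=2\mu\rho$. For $z\in\cD$,
\[
\nabla f_t(z)\nabla f_t(z)^T\preceq4\rho^2A_t^TA_t=2\rho^2\,\nabla^2f_t .
\]
Since the Hessian is constant, Taylor's formula gives A2 with $\beta=1/(2\rho^2)$. The same inequality shows that $e^{-\eta f_t}$ is concave on $\cD$ for $\eta=1/(2\rho^2)$, which gives A3. With $\epsilon=\Gamma^2$, Proposition~\ref{prop:gen} applies with $\kappa=8\mu^2$ and the stated $K$.
\end{proof}

\subsection{The original algorithm}\label{app:b}
We use the notation of Appendix~\ref{app:prodr}. The first claim below is the reduction of \citet{bw22lqr}, which we prove directly.

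\begin{lemma}\label{lem:prodr}
For every $u\in\cD$ we have $f_t(z_t)-f_t(u)\le h_t(y_t)-h_t(u)$. Moreover, the losses $h_t$ satisfy A1--A3 on $\cD_\infty$, with played point $y_t$ and with $D=2\tilde R\sqrt d$, $\Gamma=3G\alpha$, $\beta=\zeta$ and $\eta=1/(2\bar\gamma^2)$.
\end{lemma}
\begin{proof}
For any $v\in\R^d$, the triangle inequality gives $s_t^Tv\le S_t(y_t+v)-S_t(y_t)\le\|A_tv\|_\infty$. Applying this to $\pm v$ and using \eqref{eq:GL}, we get
\begin{equation}\label{eq:g}
|g_t^Tv|\le2G\|A_tv\|_\infty\le2G\alpha\|v\|_\infty .
\end{equation}
Again by \eqref{eq:GL},
\[
f_t(z_t)-f_t(y_t)=\bigl(A_t(z_t+y_t)-2b_t\bigr)^TA_t(z_t-y_t)\le GS_t(y_t).
\]
Let $u\in\cD$ and $\xi=g_t^T(u-y_t)$. Expand $f_t$ around $y_t$ and use $0=S_t(u)\ge S_t(y_t)+s_t^T(u-y_t)$ to obtain
\[
f_t(u)\ge f_t(y_t)+GS_t(y_t)+\xi+\|A_t(u-y_t)\|_2^2\ge f_t(z_t)+\xi+\frac{\xi^2}{4G^2}.
\]
Since $4G^2\le8L$, the first claim follows.

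Now let $y\in\cD_\infty$ and $\xi=g_t^T(y-y_t)$. By \eqref{eq:GL}, $\|A_t(y-y_t)\|_\infty\le G$. Thus \eqref{eq:g} gives both $|\xi|\le2G^2\le4L/3$ and $|\xi|\le4G\alpha\tilde R$.

\emph{A1.} We have $\nabla h_t(y)=(1+\xi/(4L))g_t$, where the scalar factor lies in $[2/3,4/3]$. Also $\|g_t\|_2\le\|g_t\|_1\le2G\alpha$ by \eqref{eq:g}.

\emph{A2.} The constant Hessian satisfies $\nabla^2h_t=g_tg_t^T/(4L)\succeq\nabla h_t(y)\nabla h_t(y)^T/(8L)$, and $\zeta\le1/(4\bar\gamma^2)\le1/(8L)$.

\emph{A3.} We have $1/\eta=2\bar\gamma^2\ge4L+4G\alpha\tilde R\sqrt d\ge4L+|\xi|$, so $1-\eta|\xi|\ge4L\eta>0$. The power series of the logarithm gives
\[
-\log(1-\eta\xi)\le\eta\xi+\frac{\eta^2\xi^2}{2(1-\eta|\xi|)}\le\eta\Bigl(\xi+\frac{\xi^2}{8L}\Bigr)=\eta\bigl(h_t(y)-h_t(y_t)\bigr).
\]
This is A3, because $\nabla h_t(y_t)=g_t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(b)}]
By Lemma~\ref{lem:prodr} and Proposition~\ref{prop:gen}, the regret is at most $K+2(\kappa K^2nV_{[1,n]}^2)^{1/3}$. For fixed $G,L,\alpha,\tilde R$, both $1/\eta$ and $1/\zeta$ are $\Theta(d)$. Hence $K=O(d^2\log(2dn))$ and $\kappa=O(1/d)$, which gives the bound.
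\end{proof}

\subsection{Delayed feedback and control}\label{app:control}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:delay}}]
Suppose that copy $j$ handles $n_j$ rounds of $I$. These rounds are consecutive in its own clock. By the triangle inequality, its comparators on them have path length at most $V_I$. Apply Theorem~\ref{thm:main}(a) to each copy, and use $\sum_jn_j^{1/3}\le\tau^{2/3}|I|^{1/3}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lqr}}]
Define
\[
r_t:=\sum_{i\ge0}(\Acl^T)^iP_\infty w_{t+i}=P_\infty w_t+\Acl^Tr_{t+1},\qquad J_t(x):=\|x\|_{P_\infty}^2+2r_t^T\Acl x .
\]
Consider either trajectory. Write its control as $u_t=-K_\infty x_t-q_t$, and let $y:=Ax_t+Bu_t=\Acl x_t-Bq_t$, so that $x_{t+1}=y+w_t$. Equation~\eqref{eq:dare} and the recursion for $r_t$ give, respectively,
\[
\ell(x_t,u_t)+\|y\|_{P_\infty}^2=\|x_t\|_{P_\infty}^2+\|q_t\|_{\Sigma_\infty}^2,\qquad J_{t+1}(x_{t+1})=\|y\|_{P_\infty}^2+2r_t^Ty+J_{t+1}(w_t).
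\]
Combining them,
\begin{align*}
\ell(x_t,u_t)+J_{t+1}(x_{t+1})-J_t(x_t)&=\|q_t\|_{\Sigma_\infty}^2-2r_t^TBq_t+J_{t+1}(w_t)\\
&=\|q_t-\bar q_t\|_{\Sigma_\infty}^2+\bigl[J_{t+1}(w_t)-\|\bar q_t\|_{\Sigma_\infty}^2\bigr]+O(1/n).
\end{align*}
The last step uses $\|q_t\|_2\le R/(1-\gamma)$ and $\|B^Tr_t-\Sigma_\infty\bar q_t\|_2=O(\theta^\tau)=O(1/n)$.

Sum over $t\in I$ and subtract the identities for the two trajectories. The bracket is the same for both, so it cancels. The terms $J_t(x_t)$ telescope to four boundary terms. Each of these is $O(1)$, because $\|r_t\|_2=O(1)$ and the stable recursion $x_{t+1}=\Acl x_t-Bq_t+w_t$ keeps $\|x_t\|_2=O(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:lqr}}]
The loss in Proposition~\ref{prop:lqr} equals $\|A_tM-b_t\|_2^2$, where $A_t$ is the linear map $M\mapsto\Sigma_\infty^{1/2}q_t(M)$ and $b_t=\Sigma_\infty^{1/2}\bar q_t$. We check \eqref{eq:bounds}. By Cauchy--Schwarz, we may take $\mu^2=m\|\Sigma_\infty\|_{\op}$. Both $q_t(M)$ and $\bar q_t$ have norm $O(1)$, so $\rho=O(1)$. Every $M\in\cM$ has $\sum_i\|M^{[i]}\|_F^2\le\min\{d_u,d_x\}R^2/(1-\gamma^2)$, so $\mu^2D^2=O(d)$. Therefore $K=O(d\log n)$. Since $\tau=O(\log n)$, Theorem~\ref{thm:delay} and Proposition~\ref{prop:lqr} give the result.
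\end{proof}

\end{document}
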